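\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large A Short Proof of the Convergence Rates of\\[3pt] Optimal Computing Budget Allocation Algorithms}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal computing budget allocation (OCBA) divides a sampling budget among finitely many designs in order to select the best one. Li and Gao stated the limiting allocations and convergence rates of two sequential algorithms, OCBA-1 and OCBA-2, for Gaussian samples with known variances. We give a short proof of these results. Its core is a deterministic lemma that extracts the limiting allocation from one-sided inequalities. Applied to whatever limit the sample means have, the lemma also yields consistency. The theorems for OCBA-2, which attains the optimal rate, are proved in full, including the case of tied non-best designs. The theorems for OCBA-1 are proved whenever the best design is sampled infinitely often, which is automatic for distinct means. A counterexample shows that this proviso cannot be removed. As in the original proof, the probability of false selection is evaluated at the realized sample sizes. For the unconditional probability, the stated rates are false.
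\end{abstract}

\section{Introduction}

Competing designs of a discrete-event system are usually compared by simulation, and simulation is expensive. Ordinal optimization \cite{ho} saves effort by asking only which design is best. The optimal computing budget allocation (OCBA) method \cite{chen2000,glynn} gives equations for the share of the budget that each design should receive. The equations involve the unknown means, so algorithms use them sequentially, with estimates in place of the means.

Li and Gao \cite{ligao} studied two such algorithms, OCBA-1 \cite{chenlee} and OCBA-2 \cite{gao}. Their main result, Theorems 3.1--3.4 of \cite{ligao}, says that the sampling proportions converge to the solutions of the OCBA equations. It also gives the resulting rates for the probability of false selection (PFS), the expected opportunity cost (EOC) and the cumulative regret (CR). The rates follow quickly from the proportions. The difficulty lies in the proportions of OCBA-2, which never computes its target.

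Three approaches to rules of this kind are closest to ours. The first proves that every design is sampled infinitely often and then that the optimality equations become balanced; see Chen and Ryzhov \cite{bold} and Du, Ryzhov and Gao \cite{du}. The second, due to Bandyopadhyay, Juneja and Agrawal \cite{fluid}, adds forced exploration and compares the algorithm with a fluid limit through the implicit function theorem. The third comes from top-two sampling \cite{russo}. It establishes sufficient exploration and then shows that an over-sampled design is not selected. You et al.\ \cite{you} and Jourdan, Degenne and Kaufmann \cite[Lemma 62]{jourdan} measure over-sampling relative to the best design; see also \cite{qinyou}. These works treat other rules, wider models or stronger modes of convergence. The analyses in \cite{du,qinyou} assume distinct means.

We borrow the over-sampling idea from the third approach. Our treatment of OCBA-1 is the usual tracking argument, as in \cite{gk}. The observation that sample means converge however often a design is sampled is used in \cite{wuzhou,ligao}. This paper adds the following.
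\begin{itemize}
\item We reduce the analysis of OCBA-2 to two one-sided inequalities that are read directly from the rule. We do not first bound the proportions away from zero, and we do not first balance either optimality equation. Since the argument assumes no exploration, consistency for distinct means is a corollary. One further short argument handles tied means for OCBA-2.
\item We show by counterexamples that the qualifications in our statements are needed. In particular, OCBA-1 can abandon the best design forever when non-best designs are tied.
\end{itemize}

Section \ref{sec2} fixes the setting, Section \ref{sec3} states the theorems, Section \ref{sec4} states the counterexamples, and Section \ref{sec5} concludes. The entire proof of the main result is in Appendices \ref{app1}--\ref{app3}. The later appendices concern only the counterexamples.

\section{Problem Statement}\label{sec2}

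There are $k\ge2$ designs. The samples $X_{i,l}\sim\mathcal N(\mu_i,\sigma_i^2)$, $l\ge1$, are independent, and the $\sigma_i>0$ are known. The best design $b$ is unique: $\mu_b>\mu_i$ for $i\ne b$. Put $S_i(u)=\sum_{l\le u}X_{i,l}$ and $\bar X_i(u)=S_i(u)/u$.

\subsection{Optimality Conditions}

Let $m\in\mathbb R^k$ have a unique largest coordinate $m_c$, and put $\delta_i=m_c-m_i$. The allocation of Chen et al.\ \cite{chen2000} is
\begin{equation}\label{chen}
\alpha_i^*(m)=\frac{\beta_i}{\sum_j\beta_j},\qquad
\beta_i=\frac{\sigma_i^2}{\delta_i^2}\quad(i\ne c),\qquad
\beta_c=\sigma_c\Big(\sum_{i\ne c}\frac{\beta_i^2}{\sigma_i^2}\Big)^{1/2}.
\end{equation}
The allocation $\alpha^{**}(m)$ of Glynn and Juneja \cite{glynn} is the positive probability vector such that, for some $\gamma>0$,
\begin{equation}\label{glynn}
\frac{\alpha_c^2}{\sigma_c^2}=\sum_{i\ne c}\frac{\alpha_i^2}{\sigma_i^2},\qquad
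\frac{\delta_i^2}{\sigma_i^2/\alpha_i+\sigma_c^2/\alpha_c}=\gamma\quad(i\ne c).
\end{equation}
To see that it exists and is unique, normalize instead by $\alpha_c=1$. Then $\alpha_i=\sigma_i^2/(\delta_i^2/\gamma-\sigma_c^2)$, and the sum in \eqref{glynn} increases continuously from $0$ to $\infty$ as $\gamma$ runs over $(0,\min_{i\ne c}\delta_i^2/\sigma_c^2)$.

We abbreviate $\alpha^*=\alpha^*(\mu)$ and $\alpha^{**}=\alpha^{**}(\mu)$.

\subsection{Algorithm Description}

Both algorithms start with $n_0\ge1$ samples of each design. Iteration $t=0,1,\dots$ gives $\Delta\ge1$ further samples to one design $I_t$. At the start of that iteration, design $i$ has $N_i^{(t)}$ of the $n_t=kn_0+\Delta t$ samples. Its proportion is $\alpha_i^{(t)}=N_i^{(t)}/n_t$ and its sample mean is $\hat\mu_i^{(t)}=\bar X_i(N_i^{(t)})$. The \emph{leader} is $\hat b^{(t)}=\arg\max_i\hat\mu_i^{(t)}$. Ties are broken by any fixed rule, and we often omit the superscript $(t)$.

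\begin{framed}
\noindent\textbf{OCBA-1 Algorithm.} Compute the targets $T_i=(n_t+1)\,\alpha_i^*(\hat\mu)$. Select the design with the largest deficit $D_i=T_i-N_i$.
\end{framed}

\begin{framed}
\noindent\textbf{OCBA-2 Algorithm.} If $(N_{\hat b}/\sigma_{\hat b})^2<\sum_{i\ne\hat b}(N_i/\sigma_i)^2$, select $\hat b$. Otherwise select the design $i\ne\hat b$ with the smallest index
\[
G_i=\frac{(\hat\mu_{\hat b}-\hat\mu_i)^2}{\sigma_i^2/N_i+\sigma_{\hat b}^2/N_{\hat b}}.
\]
\end{framed}

\subsection{Performance Measures}

We use the quantities that are analyzed in the proofs of \cite{ligao}. Fix a sample path. Under an auxiliary law $\tilde\PP$, let $\tilde\mu_i\sim\mathcal N(\mu_i,\sigma_i^2/N_i^{(t)})$ be independent, and let $\tilde b=\arg\max_i\tilde\mu_i$. Define
\[
{\rm PFS}_t=\tilde\PP(\tilde b\ne b),\qquad
{\rm EOC}_t=\tilde\EE[\mu_b-\mu_{\tilde b}],\qquad
{\rm CR}_t=\sum_{i\ne b}(\mu_b-\mu_i)\,\EE\big[N_i^{(t)}-n_0\big].
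\]
Thus CR is charged per sample. PFS and EOC depend on the realized sample sizes, which is why their rates are stated almost surely (a.s.). Section 2 of \cite{ligao} introduces PFS as the unconditional probability $\PP(\hat b^{(t)}\ne b)$. That is a different quantity, and Theorem \ref{thm-uncond} shows that the rates fail for it.

\section{Asymptotic Analysis of the OCBA Algorithms}\label{sec3}

\begin{definition}
For positive sequences, $a_t\doteq b_t$ means $t^{-1}\log(a_t/b_t)\to0$, and $a_t\cong b_t$ means $a_t/b_t\to1$.
\end{definition}

The following lemma is deterministic, and the vector $m$ in it need not be the vector of true means.

\begin{lemma}\label{lem}
Suppose that $\hat\mu^{(t)}\to m$ along a run, and that $m$ has a unique largest coordinate.
\begin{itemize}
\item[(i)] Under OCBA-1, $\alpha^{(t)}\to\alpha^*(m)$.
\item[(ii)] Under OCBA-2, $\alpha^{(t)}\to\alpha^{**}(m)$.
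\end{itemize}
\end{lemma}

Both limits are positive in every coordinate. Every design is therefore sampled infinitely often, and the strong law identifies $m$ with $\mu$ afterwards. This leads to the next four theorems, which are numbered as in \cite{ligao}.

\begin{theorem}\label{thm1}
Run OCBA-1 and let $\mathcal A=\{N_b^{(t)}\to\infty\}$. Almost surely on $\mathcal A$,
\begin{itemize}
\item[(i)] $\hat b^{(t)}=b$ for all large $t$;
\item[(ii)] $\alpha^{(t)}\to\alpha^*$.
\end{itemize}
If the means are distinct, then $\PP(\mathcal A)=1$.
\end{theorem}

\begin{theorem}\label{thm2}
Run OCBA-2. Almost surely,
\begin{itemize}
\item[(i)] $\hat b^{(t)}=b$ for all large $t$;
\item[(ii)] $\alpha^{(t)}\to\alpha^{**}$.
\end{itemize}
\end{theorem}

The event $\mathcal A$ does not appear in \cite{ligao}. Conclusion (ii) of Theorem \ref{thm1} is impossible outside $\mathcal A$, so up to a null set the theorem covers every path on which that conclusion is true. Theorem \ref{thm-ties} shows that $\PP(\mathcal A)<1$ can occur.

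For a positive probability vector $\alpha$, put
\[
\eta(\alpha)=\Delta\min_{i\ne b}\frac{(\mu_b-\mu_i)^2}{\sigma_i^2/\alpha_i+\sigma_b^2/\alpha_b},\qquad
\eta^*=\eta(\alpha^*),\qquad \eta^{**}=\eta(\alpha^{**}).
\]

\begin{theorem}\label{thm3}
OCBA-1 has the following rates:
\begin{itemize}
\item[(i)] ${\rm PFS}_t\doteq e^{-\eta^*t/2}$ a.s.\ on $\mathcal A$;
\item[(ii)] ${\rm EOC}_t\doteq e^{-\eta^*t/2}$ a.s.\ on $\mathcal A$;
\item[(iii)] ${\rm CR}_t\cong\Delta t\sum_{i\ne b}(\mu_b-\mu_i)\alpha_i^*$ if $\PP(\mathcal A)=1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm4}
OCBA-2 has the following rates:
\begin{itemize}
\item[(i)] ${\rm PFS}_t\doteq e^{-\eta^{**}t/2}$ a.s.;
\item[(ii)] ${\rm EOC}_t\doteq e^{-\eta^{**}t/2}$ a.s.;
\item[(iii)] ${\rm CR}_t\cong\Delta t\sum_{i\ne b}(\mu_b-\mu_i)\alpha_i^{**}$.
\end{itemize}
\end{theorem}

Glynn and Juneja \cite{glynn} showed that $\alpha^{**}$ maximizes $\eta$. This is the sense in which the rate of OCBA-2 is optimal.

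\begin{remark}
The proof in \cite{ligao} passes to a subsequence along which the proportions converge. If a design is over-sampled in the limit, it concludes that this design is selected only finitely often. That does not follow, because the design may be selected between the times of the subsequence. We look instead at the last time the design was selected, and need no compactness argument.
\end{remark}

\section{Counterexamples to Stronger Statements}\label{sec4}

It is known that convergent proportions do not determine the unconditional error rate. Wu and Zhou \cite{wuzhou} showed this for OCBA with estimated variances, and Li and Wan \cite{liwan} proved general impossibility results. Here is a direct example for the present algorithms.

\begin{theorem}\label{thm-uncond}
Let $\mu=(0,\epsilon,1)$, $\sigma_i=1$ and $n_0=\Delta=1$, with $0<\epsilon<1$. Under either algorithm,
\[
\PP(\hat b^{(t)}\ne b)\ge\exp\{-(25\epsilon^2+o(1))\,t/2\}.
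\]
For small $\epsilon$ we have $25\epsilon^2<\eta^*\le\eta^{**}$.
\end{theorem}

A separate part of \cite{ligao} introduces two modified algorithms, OCBA-1-UM and OCBA-2-UM, and its Theorem 4.2 asserts that their CR is logarithmic. We do not reprove that part, because this assertion fails. With two designs and unit variances, both modifications take one sample per iteration. They select the leader unless an independent uniform variable $u_t\in[0,1]$ is at most $h_t/t$, where $h_t=2/(\hat\mu_1-\hat\mu_2)^2$.

\begin{theorem}\label{thm-um}
Let $\mu=(0,1)$, $\sigma_i=1$ and $n_0=1$. Under either modified algorithm, $\liminf_t{\rm CR}_t/\sqrt t>0$.
\end{theorem}

Finally, Theorems 3.1 and 3.3 of \cite{ligao} are false if one assumes only that the best design is unique.

\begin{theorem}\label{thm-ties}
Let $\mu=(0,0,0,1)$, $\sigma_i=1$ and $n_0=\Delta=1$. With positive probability, OCBA-1 never selects design $4$, and design $4$ is never the leader.
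\end{theorem}

The reason is that, after a poor first sample, design $4$ has a very small target. It can be selected only when the other three counts match their moving targets almost exactly, and such a match may never occur.

\section{Conclusions}\label{sec5}

The convergence rates of both OCBA algorithms follow from upper bounds on a design's count at the moments when it is selected. These bounds do not require the sample means to be correct in the limit, so they give consistency and the limiting allocation together. Tied non-best designs separate the two algorithms: OCBA-2 remains consistent, while OCBA-1 need not.

\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section{Proof of Lemma \ref{lem}}\label{app1}

Let $m_c$ be the largest coordinate of $m$, so that $\hat b^{(t)}=c$ for large $t$. Let $a$ be the asserted limit and put $x_i=N_i/a_i$. Then $\sum_ia_ix_i=n_t$, so $x_i=O(t)$. We must show that $x_i=n_t+o(t)$ for every $i$. We use one observation.
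\begin{quote}
$(*)$ Let $f_t\ge0$ be nondecreasing. If $x_i^{(t)}\le f_t+o(t)$ along the iterations with $I_t=i$, then the same holds along all iterations.
\end{quote}
This is trivial if $x_i$ is bounded. Otherwise the last $s<t$ with $I_s=i$ tends to infinity with $t$, and $x_i^{(t)}=x_i^{(s)}+\Delta/a_i\le f_s+o(s)\le f_t+o(t)$.

\medskip
\textit{Proof of (i).} The deficits sum to $1$, so the selected design has $N_i<T_i=a_in_t+o(t)$, by continuity of \eqref{chen}. By $(*)$, $x_i\le n_t+o(t)$ for every $i$. The weighted average $\sum_ia_ix_i$ equals $n_t$, so $x_i=n_t+o(t)$.

\medskip
\textit{Proof of (ii).} For $j\ne c$, put
\[
w_j=\frac{a_j^2/\sigma_j^2}{a_c^2/\sigma_c^2},\qquad
p_j=\frac{\sigma_j^2/a_j}{\sigma_j^2/a_j+\sigma_c^2/a_c},\qquad\text{and let}\qquad
\bar x=\Big(\sum_{j\ne c}w_jx_j^2\Big)^{1/2}.
\]
For large $t$, design $c$ is selected exactly when $x_c<\bar x$. The first equation of \eqref{glynn} says that $\sum_jw_j=1$, and the second gives
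\begin{equation}\label{index}
\frac{\gamma x_c}{G_j}=(1+o(1))\Big(1-p_j+p_j\frac{x_c}{x_j}\Big).
\end{equation}
Suppose that $i\ne c$ is selected. Then $\bar x\le x_c$, so some $j\ne c$ has $x_j\le x_c$, and \eqref{index} is at least $1-o(1)$ for that $j$. Since $G_i\le G_j$, it is also at least $1-o(1)$ for $i$. Hence $x_c/x_i\ge1-o(1)$.

Both $x_c$ and $\bar x$ are nondecreasing in $t$. So $(*)$ gives, along all iterations,
\[
x_i\le x_c+o(t)\quad(i\ne c),\qquad\qquad x_c\le\bar x+o(t).
\]
By the second inequality, $\sum_jw_j(x_c^2-x_j^2)\le o(t^2)$. By the first, each summand is at least $-o(t^2)$. Each summand is therefore $o(t^2)$, and $x_j=x_c+o(t)$ for all $j$. Finally, $\sum_ia_ix_i=n_t$ gives $x_c=n_t+o(t)$.\hfill$\square$

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{app2}

Almost surely, $\bar X_i(u)\to\mu_i$ for every $i$, and each $\bar X_i(u)$ differs from all $\mu_j$ and all $\bar X_j(v)$ with $j\ne i$. On such a path $\hat\mu^{(t)}$ has a limit $m$. Its coordinate $m_i$ equals $\mu_i$ if $N_i\to\infty$, and otherwise differs from all other coordinates.

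Consequently $m$ has a unique largest coordinate if the means are distinct. The same is true if $N_b\to\infty$, since any repeated coordinate is then below $m_b=\mu_b$. In either case Lemma \ref{lem} shows that all proportions have positive limits. Hence every $N_i\to\infty$, so $m=\mu$, and (i) and (ii) follow. This proves Theorem \ref{thm1}, and Theorem \ref{thm2} for distinct means.

\medskip
\textit{Tied means under OCBA-2.} It remains to show that $N_b\to\infty$ a.s. The idea is that, on infinitely many scales, noise separates the tied designs. Label the designs so that $\mu_1\le\dots\le\mu_k$, and put $\kappa=\Delta+\sqrt k\max_{i,j}\sigma_i/\sigma_j$. For positive integers $K$ and $L$, let $E_{K,L}$ be the event that
\[
\bar X_j(v)-\bar X_i(u)>K/\sqrt L\qquad\text{for all $i<j$ and all integers }u,v\in[L,\kappa^kL].
\]
Write $\bar X_i(u)=\mu_i+\sigma_iB_i(u)/u$ with independent Brownian motions $B_i$. By scaling,
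\[
\PP(E_{K,L})\ge\PP\big(|\sigma_iB_i(u)/u-2Ki|<K/2\ \text{ for all $i$ and all }u\in[1,\kappa^k]\big).
\]
The right side does not depend on $L$. It is positive, because Brownian motion stays uniformly close to a given line through the origin on a bounded interval with positive probability. So the event that $E_{K,L}$ occurs for infinitely many $L$ has positive probability. This event is invariant under finite permutations of the i.i.d.\ vectors $(X_{1,l},\dots,X_{k,l})$, so it has probability one by the Hewitt--Savage zero--one law. Fix a path as above on which it occurs for every $K$.

Suppose that $N_b$ is bounded. By Lemma \ref{lem}, the largest coordinate of $m$ is repeated, so it exceeds $m_b$. Thus $b$ is eventually not the leader, and its index $G_b\le N_b(\hat\mu_{\hat b}-\hat\mu_b)^2/\sigma_b^2$ is bounded. If the selected design $i$ is the leader, then $N_i/\sigma_i<\sqrt k\max_{j\ne i}N_j/\sigma_j$. Otherwise $N_i/\sigma_i\le N_{\hat b}/\sigma_{\hat b}$, and for large $t$,
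\[
\frac{N_i(\hat\mu_{\hat b}-\hat\mu_i)^2}{\sigma_i^2+\sigma_i\sigma_{\hat b}}\le G_i\le G_b.
\]
Hence there is an integer $K$ such that, in every iteration, the selected design $i$ satisfies
\begin{equation}\label{two}
N_i+\Delta\le\kappa\max_{j\ne i}N_j,\qquad\qquad \hat\mu_{\hat b}-\hat\mu_i\le K/\sqrt{N_i}.
\end{equation}

Choose $L\ge n_0$ for which $E_{K,L}$ occurs. The bounds $N_j\le\kappa^jL$, $1\le j\le k$, hold initially, and selecting a design $i$ preserves them. Indeed, if $N_i<L$, then $N_i+\Delta\le\kappa L$. If $N_i\ge L$, then $E_{K,L}$ and the second part of \eqref{two} force $N_j<L$ for all $j>i$, and the first part gives $N_i+\Delta\le\kappa\cdot\kappa^{i-1}L$. So all counts stay bounded, which contradicts $n_t\to\infty$.\hfill$\square$

\section{Proof of Theorems \ref{thm3} and \ref{thm4}}\label{app3}

Let $a$ be $\alpha^*$ or $\alpha^{**}$, according to the algorithm. On the paths in question, $N_i^{(t)}/t\to\Delta a_i$.

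\textit{Proof of (i).} Put $z_t=\min_{i\ne b}(\mu_b-\mu_i)(\sigma_i^2/N_i+\sigma_b^2/N_b)^{-1/2}$, so that $z_t^2/t\to\eta(a)$. False selection is the union of the events $\tilde\mu_i>\tilde\mu_b$. With $\Phi$ the standard normal distribution function, this gives
\[
\Phi(-z_t)\le{\rm PFS}_t\le(k-1)\Phi(-z_t).
\]
Since $z^{-2}\log\Phi(-z)\to-1/2$, we obtain $t^{-1}\log{\rm PFS}_t\to-\eta(a)/2$.

\textit{Proof of (ii).} The ratio ${\rm EOC}_t/{\rm PFS}_t$ lies between the smallest and the largest of the gaps $\mu_b-\mu_i$, $i\ne b$.

\textit{Proof of (iii).} Bounded convergence gives $\EE[N_i^{(t)}]/t\to\Delta a_i$.\hfill$\square$

\medskip
This completes the proof of the main result.

\section{Proof of Theorems \ref{thm-uncond} and \ref{thm-um}}

For a standard Gaussian random walk $S$ and $\epsilon>0$, the event that $|S(u)|\le\epsilon u$ for all $u$ has positive probability. Indeed, by the strong law there is an integer $v$ such that $\sup_u(|S(u)|-\epsilon u)\le\epsilon v/2$ with positive probability. It suffices to precede such a path by $v$ steps of size at most $\epsilon/2$.

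\textit{Proof of Theorem \ref{thm-uncond}.} Suppose that $|\bar X_i(u)-\mu_i|\le\epsilon$ for $i=1,2$ and all $u$, and that $X_{3,1}\le-\epsilon-5\epsilon\sqrt{n_t}$. This has probability $\exp\{-(25\epsilon^2+o(1))t/2\}$. Until design $3$ is selected, it trails the leader by at least $5\epsilon\sqrt{n_t}$, while the other non-leader $j$ trails by at most $3\epsilon$. Before iteration $t$, OCBA-1 therefore has $T_3\le9/25<N_3$, and OCBA-2 has $G_3\ge25\epsilon^2n_t/2>9\epsilon^2n_t\ge G_j$. Neither selects design $3$, so $\hat b^{(t)}\ne3$. Finally, \eqref{chen} shows that $\eta^*$ has a positive limit as $\epsilon\to0$.\hfill$\square$

\textit{Proof of Theorem \ref{thm-um}.} With positive probability, $|\bar X_1(u)|\le1$ for all $u$ and $X_{2,1},X_{2,2}\le-3$. Then design $1$ leads and $h_s\le1/2$ as long as $N_2\le2$, which allows for either choice in iteration $0$. Independently, $u_s>1/(2s)$ for all $1\le s\le t$ with probability $\prod_{s\le t}(1-\frac1{2s})\ge1/(2\sqrt t)$. On both events, iterations $1,\dots,t$ all select design $1$.\hfill$\square$

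\section{Proof of Theorem \ref{thm-ties}}

We use the law of the iterated logarithm and three classical facts about a standard Gaussian random walk $S$.
\begin{itemize}
\item Doob's inequality gives $\EE\max_{s\le v}|S(s)|\le2\sqrt v$.
\item The gambler's ruin estimate gives $\PP(\min_{s\le v}S(s)\ge-x)=O(x/\sqrt v)$, uniformly in $x\ge1$ \cite[Section 5.1]{lawler}.
\item The uniform law says that the number of positive terms among $S(s)-\frac svS(v)$, $0<s<v$, is uniform on $\{0,\dots,v-1\}$ \cite{andersen}.
\end{itemize}

Measure time by the total number $\nu$ of samples. Let $\tau$ be the time at which design $4$ is first selected, and put $g_i=\hat\mu_{\hat b}-\hat\mu_i$. By \eqref{chen}, $T_ig_i^2$ is the same for all non-leaders, and the leader's target is the Euclidean norm of the other targets. So the targets are ordered like the sample means, and each is at most $(\nu+1)/2$. Recall that $\sum_iD_i=1$.

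\medskip
\textit{A good event.} For a large constant $K$, there is an event $\mathcal G$ of probability at least $1/2$, independent of $X_{4,1}$, on which the following hold for all distinct $i,j\in\{1,2,3\}$ and all $n\ge K$:
\begin{itemize}
\item[(G1)] $S_i(u)^2\le u\,(K+2.01\log\log(u+2))$ for all $u\ge1$;
\item[(G2)] $|S_i(u)-S_i(v)|\le|u-v|^{1/2}\log n$ for all $u,v\le2n$;
\item[(G3)] $(S_i(u)-S_j(u))^2\ge3.6\,u\log\log u$ for some $u\in[ne^{-(\log n)^{0.99}},n/10]$.
\end{itemize}
Here (G1) is the law of the iterated logarithm and (G2) follows from a union bound. For (G3), let $u_l=10^{4l}$. The increments of $S_i-S_j$ over $(u_{l-1},u_l]$ are independent, and for large $l$ each has square at least $3.8\,u_l\log\log u_l$ with probability at least $l^{-0.96}$. By Borel--Cantelli, this happens for some index in $(l-l^{0.98},l]$ for every large $l$. By (G1), adding the value of $S_i-S_j$ at the left endpoint lowers the constant $3.8$ to no less than $3.6$.

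Condition on $X_{4,1}=-z$ with $z$ large. On $\mathcal G$ the other sample means are uniformly bounded. Hence, up to time $\tau$, design $4$ is last, $g_4\ge2$, and $T_4=O(\nu/z^2)$. Since $T_4>1$ at time $\tau$, we have $\tau\to\infty$ uniformly on $\mathcal G$ as $z\to\infty$. We shall prove that
\begin{equation}\label{goal}
\PP(\mathcal G,\ n\le\tau<2n)\le n^{-0.019+o(1)}.
\end{equation}
All $o(1)$ bounds are deterministic and uniform in $z$. Summing over dyadic $n$ then gives $\PP(\mathcal G,\tau=\infty)\ge1/4$ for every large $z$, which proves the theorem. The pathwise claims below are made on $\mathcal G$, up to time $\tau$.

\medskip
\textit{Step 1: a bound on the largest count.} Put $Q=N_1-\|(N_2,N_3)\|$. Suppose that design $1$ is selected while $N_1>\max(N_2,N_3)$. Then it has the largest target, so it leads. Write $\{i,j\}=\{2,3\}$ with $D_j\le D_i$, and put $x=N_j+1$. From $D_i+D_j=2-T_4-D_1$ and $T_4\le T_j$ we get
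\[
\|(T_j,T_4)\|\le T_j+T_4/2\le x-D_1/2.
\]
Also $T_i\le N_i+D_1$. Hence $N_1+D_1=T_1\le D_1+\|(N_i,x-D_1/2)\|$. It follows that
\[
xD_1/2\le N_i^2+x^2-N_1^2\le(1-Q)\,\nu,
\]
where the last step factors the difference of the squares of $\|(N_i,x)\|$ and $N_1$. Thus
\begin{equation}\label{acute}
0<D_1\le\frac{2\nu(1-Q)}{\min(N_2,N_3)}.
\end{equation}
In particular, design $1$ is selected only when $Q<1$, so $Q\le2$ at all times. The same holds with designs $1,2,3$ permuted.

\medskip
\textit{Step 2: $\min(N_1,N_2,N_3)\ge\nu^{1-o(1)}$.} Fix $\epsilon>0$ and suppose that, say, $N_3<\nu^{1-\epsilon}$ at a large time $\nu$. Step 1 gives, at all times,
\[
|N_1-N_2|\le2+\min\{N_3,\ N_3^2/\min(N_1,N_2)\}.
\]
So $N_1>\nu/10$ at time $\nu$. Take $u$ from (G3) for $n=\nu$ and designs $1,2$. Consider the earlier iteration that selects design $1$ with $N_1=u$. There $N_3\le u^{1-\epsilon+o(1)}$ and $|N_2-u|\le2+o(N_3)$. Therefore
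\[
D_3\le D_1\le(N_2-u+N_3+2)/2\le2+0.6N_3,
\]
and $T_4\le T_3\le2+1.6N_3=o(u)$. It follows that $T_1,T_2=(1+o(1))u$, so designs $1$ and $2$ are the top two. By (G1) and (G2), $\hat\mu_2=S_2(u)/u+o(u^{-1/2})$. So (G3) gives
\[
T_3g_3^2=\min(T_1,T_2)(\hat\mu_1-\hat\mu_2)^2\ge(3.6-o(1))\log\log u.
\]
But (G1) gives $T_3g_3^2\le(1.6+2/N_3)N_3g_3^2\le(1.6\cdot2.01+o(1))\log\log u$, a contradiction.

\medskip
\textit{Step 3: the state at time $\tau$.} Suppose that $n\le\tau<2n$. At the cost of a factor $3$ in \eqref{goal}, assume that design $1$ leads at time $\tau$. The \emph{final stretch} consists of the times up to $\tau$ at which $N_2+N_3$ is within $n^{0.6}$ of its value at $\tau$. There, by Step 2 and (G1), $N_i\ge n^{1-o(1)}$ and $|\hat\mu_i|\le n^{-1/2+o(1)}$ for $i\le3$. Put
\[
d=N_2-N_3,\qquad Y=\sqrt{N_2}\,(\hat\mu_1-\hat\mu_2)-\sqrt{N_3}\,(\hat\mu_1-\hat\mu_3).
\]
Whenever design $1$ leads in the final stretch, $\sqrt{T_2}\,g_2=\sqrt{T_3}\,g_3$, and so
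\begin{equation}\label{Y}
|Y|\le n^{-1+o(1)}\max_i|D_i|.
\end{equation}
At time $\tau$ we have $1<T_4=T_2g_2^2/g_4^2\le n^{o(1)}$ and $D_i<T_4$ for all $i$. Hence $|D_i|\le n^{o(1)}$ for all $i$, and
\begin{equation}\label{match}
|Q|\le n^{o(1)},\qquad |Y|\le n^{-1+o(1)},\qquad g_2\ge2n^{-1/2}\qquad\text{at time }\tau.
\end{equation}
For the probability estimates below, stop the algorithm at time $\min(\tau,2n)$ and sample only design $2$ afterwards.

\medskip
\textit{Step 4: the case $|d|>n^{0.52}$ at time $\tau$.} During the last $q=\lceil n^{0.005}\rceil$ iterations before $\tau$ we have $|Q|\le2q$, and hence $N_1>\max(N_2,N_3)$. Selecting design $1$ raises $Q$ by $1$. Selecting design $2$ or $3$ lowers it by at least $n^{-o(1)}$. Since $Q$ starts at most $2$ and ends at least $-n^{o(1)}$, design $1$ is selected at least $200$ times when $n$ is large. At each such time $\max_i|D_i|\le3D_1$, so \eqref{acute} and \eqref{Y} give
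\begin{equation}\label{hit}
|d|\ge n^{0.52}/2,\qquad |Y|\le n^{-0.994}.
\end{equation}

At any time up to $2n$, condition on the history before the latest sample. Then the counts are known and $Y$ is Gaussian, with standard deviation $N_2^{-1/2}$, $N_3^{-1/2}$ or $|\sqrt{N_2}-\sqrt{N_3}|/N_1$. If $|d|\ge n^{0.52}/2$, each of these is at least a constant times $n^{-0.98}$. So \eqref{hit} has conditional probability $O(n^{-0.014})$. The probability that it holds at $200$ of some $q$ consecutive times is at most $2n\,(q\cdot O(n^{-0.014}))^{200}=O(n^{-0.8})$.

\medskip
\textit{Step 5: the case $|d|\le n^{0.52}$ at time $\tau$.} Put
\[
W=S_2(N_2)-S_3(N_3)=N_2(\hat\mu_2-\hat\mu_3)+d\hat\mu_3.
\]
Let $W_r$, $d_r$ and $\mathcal F_r$ be the values of $W$ and $d$ and the history when $N_2+N_3$ reaches $r$. Let $\mathcal H_r$ be $\mathcal F_r$ enlarged by all samples of design $1$. Each increment of $W_r$ is a fresh sample with an $\mathcal H_r$-measurable sign. So $W_r$ is a standard Gaussian random walk in this filtration.

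Let $r+1$ be the value of $N_2+N_3$ at time $\tau$. The identity
\[
Y=(\sqrt{N_2}-\sqrt{N_3})(\hat\mu_1-\hat\mu_3)-(W-d\hat\mu_3)/\sqrt{N_2},
\]
together with \eqref{match} and (G2), gives
\begin{equation}\label{close}
|W_r|\le n^{0.021},\qquad |d_r|\le2n^{0.52}.
\end{equation}
For fixed $r$, and given $\mathcal H_r$, the next values of $N_2$ and $N_3$ are known. Then \eqref{match} leaves $n^{o(1)}$ choices for $N_1$, and each choice confines the fresh sample to an interval of length $n^{-1/2+o(1)}$. So it suffices to find an $\mathcal H_r$-measurable necessary condition that is met by at most $n^{0.481+o(1)}$ indices $r$ in expectation.

Split the range $[n^{1-o(1)},2n]$ of $r$ into $O(n^{0.4})$ blocks of length $\lfloor n^{0.6}\rfloor$. In each block, let $\rho$ be the first index with $|W_\rho|\le n^{0.021}$. At the start of the block, $W$ has density at most $n^{-1/2+o(1)}$. By Doob's inequality for the subsequent increments, $\rho$ exists with probability at most $n^{-0.2+o(1)}$. It therefore suffices to bound the expected count in one block, given $\mathcal F_\rho$, by $n^{0.281+o(1)}$. The index $r=\rho$ contributes at most $1$. For $r=\rho+v$ with $1\le v\le n^{0.6}$,
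\begin{equation}\label{return}
\PP(|W_r|\le n^{0.021}\mid\mathcal H_\rho)\le n^{0.021}v^{-1/2}.
\end{equation}
The period from index $\rho$ to time $\tau$ lies in the final stretch, and $|d|\le2n^{0.6}$ throughout it. There are two cases.

\medskip
\textit{(a) Design $1$ leads throughout this period.} If design $3$ is selected while $\hat\mu_2>\hat\mu_3$, then
\[
d\ge T_2-T_3=T_3(g_3^2/g_2^2-1)\ge N_3(\hat\mu_2-\hat\mu_3)/g_2.
\]
So design $3$ is selected only if $\hat\mu_2-\hat\mu_3\le n^{-0.9+o(1)}$, and hence only if $W\le n^{0.11}$. Likewise, design $2$ is selected only if $W\ge-n^{0.11}$. Thus $d_{s+1}-d_s=\operatorname{sgn}W_s$ whenever $|W_s|>n^{0.11}$.

The bridge $Z_s=W_{\rho+s}-W_\rho-\frac sv(W_r-W_\rho)$, $0\le s<v$, is independent of $(\mathcal H_\rho,W_r)$. Under \eqref{close} it is within $n^{0.021}$ of $W_{\rho+s}$. Put $U=\sum_s\operatorname{sgn}Z_s$ and $V=\#\{s:|Z_s|\le2n^{0.11}\}$. Then $|d_r-d_\rho-U|\le2V$, so
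\begin{equation}\label{casea}
|d_\rho+U|\le2n^{0.52}+2V.
\end{equation}
By the uniform law, $U$ is uniform on $v$ integers. Since $Z_s$ has variance $s(v-s)/v$, we have $\EE V=O(n^{0.11}\sqrt v)=O(n^{0.52})$. Compare both sides of \eqref{casea} with $x=n^{0.26}\sqrt v$. By Markov's inequality, \eqref{casea} has conditional probability at most
\[
(2x+1)/v+O(n^{0.52}/x)=O(n^{0.26}v^{-1/2}).
\]
Multiplying by \eqref{return} and summing over $v$, the expected number of indices satisfying \eqref{close} and \eqref{casea} is $O(n^{0.281}\log n)$.

\medskip
\textit{(b) Design $1$ fails to lead at some time in this period.} Let $\theta$ be the value of $\hat\mu_2$ at index $\rho$, where $|\hat\mu_2-\hat\mu_3|\le n^{-0.9+o(1)}$. By (G1) and (G2), both $\hat\mu_2$ and $\hat\mu_3$ stay within $n^{-0.7+o(1)}$ of $\theta$ until time $\tau$. If design $1$ is selected while below both, then $N_1g_1^2<T_1g_1^2\le n(\hat\mu_2-\hat\mu_3)^2$. So design $1$ is selected only when $\hat\mu_1\ge\theta-n^{-0.69}$.

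Let $\ell$ be the first integer, starting from the value of $N_1$ at index $\rho$, with $\bar X_1(\ell)\le\theta+n^{-0.69}$. In the present case $N_1$ reaches $\ell$ by time $\tau$. At time $\tau$, \eqref{match} gives $\hat\mu_1\ge\theta+n^{-1/2}$. By (G1) and (G2), $n^{0.8}$ samples move $\hat\mu_1$ by at most $n^{-0.6+o(1)}$. Hence design $1$ is selected at every count $\ell+s$ with $0\le s\le n^{0.8}$. For these $s$ we get $S_1(\ell+s)-S_1(\ell)\ge s\theta-4n^{0.31}$, and so
\begin{equation}\label{caseb}
\ell<\infty,\qquad\min_{s\le n^{0.8}}\big(S_1(\ell+s)-S_1(\ell)\big)\ge-5n^{0.31}.
\end{equation}
Given $\mathcal F_\rho$, the integer $\ell$ is a stopping time for the unused samples of design $1$. So \eqref{caseb} has conditional probability $O(n^{-0.09})$, by the gambler's ruin estimate. This event is $\mathcal H_\rho$-measurable. By \eqref{return}, the expected number of indices satisfying \eqref{close} and \eqref{caseb} is $O(n^{-0.09}\cdot n^{0.321})=O(n^{0.231})$.

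Cases (a) and (b) give the required count. Together with Step 4, this proves \eqref{goal}.\hfill$\square$

\end{document}
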